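# Duality Gap and Rank Conditions for Finitely Many Strategies in a Vector-optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask how much of Thach's zero-gap duality for a co-operative economy with $m$ companies survives when only finitely many primal and dual strategies are used. Such strategies give an inner and an outer estimate of the set of feasible productions. We prove that in every economy the two estimates differ by a factor of at least $m/(p+q-1)$, where $p$ and $q$ are the ranks of the primal and the dual objective vectors, and we determine all cases of equality. If $\lceil m/(p+q-1)\rceil$ is a prime power, the factor is at least this integer. Whenever $p+q-1\le m$, there is an economy in which $p$ primal and $q$ dual strategies give exactly the factor $\lceil m/(p+q-1)\rceil$.

2020 Mathematics Subject Classification: 90C29, 49N15, 52A35.

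Key words: vector-optimization, duality gap, lower bound, anti-blocking sets.

## 1. Introduction

In [15] Thach paired the problem of maximizing the productions of $m$ companies with a dual problem that also has $m$ objectives. He showed that a feasible strategy of either problem is weakly efficient exactly when it satisfies a duality equation together with a feasible strategy of the other. In this sense the duality has no gap. A computation, however, returns only finitely many strategies. The primal ones estimate the feasible productions from inside, the dual ones estimate them from outside, and the two estimates differ by a factor $\gamma\ge1$. In this article we study how small $\gamma$ can be. For $p$ primal and $q$ dual strategies a simple count gives $\gamma\ge m/(pq)$. We show that in fact

$$\gamma\ \ge\ \frac{m}{p+q-1}$$

in every economy, even when $p$ and $q$ denote only the ranks of the two lists of objective vectors, and we describe all cases of equality. The right-hand side can be rounded up whenever the resulting integer is a prime power. In particular, at most $m$ strategies in total always leave a factor of at least 2, while in suitable economies $m+1$ strategies leave no gap. For every integer $k\ge1$, the least number of strategies that achieves $\gamma\le k$ in some economy is exactly $\lceil m/k\rceil+1$. As a by-product, a known bound on the asymmetry of polytopes with few vertices [9] is extended to all affine images of polytopes with few facets.

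There are four further sections. Sec. 2 collects the tools, and Sec. 3 recalls the two problems and defines the gap. In Sec. 4 we prove the lower bounds and examine their sharpness. Sec. 5 compares them with earlier work and states the case that remains open.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $y*w$ is the componentwise product. We write $e=(1,\ldots,1)$, and $e^i$ for the unit vectors. The rank of a set is the dimension of its linear span. For a nonempty set $S\subset R^m_+$ let

$$S^\circ=\{w\ge0:\ w^Ty\le1\ \ \forall y\in S\},\qquad D(S)=\{y\ge0:\ y\le y'\text{ for some }y'\in\operatorname{conv}S\}.$$

The set $S^\circ$ is the conjugate, or anti-blocker, of $S$. For compact $S$ the separation theorem gives (cf. [7, 14])

$$S^{\circ\circ}=D(S).\tag{1}$$

By a *section* we mean a bounded set $H=(a+L)\cap R^m_+$, where $a>0$ and $L$ is a linear subspace. We associate with it the set

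$$H'=\{w\ge0:\ w^Ty=1\ \ \forall y\in H\}=\{w\in L^\perp:\ w\ge0,\ a^Tw=1\}.$$

The next lemma is a standard form of linear programming duality.

**Lemma 2.1.** *If $H$ is a section, then $H'$ is a section, $\operatorname{rank}H=\dim L+1$, $\operatorname{rank}H'=m-\dim L$, and $H^\circ=D(H')$.*

*Proof.* Since $H$ is bounded, $L\cap R^m_+=\{0\}$. Hence $a\notin L$, and by separation $L^\perp$ contains a positive vector. Also $H'$ is bounded, because $a>0$. This gives the first three assertions.

Clearly $D(H')\subset H^\circ$. Let $w\in H^\circ$. By linear programming duality,

$$1\ \ge\ \max\{w^Ty:\ y\in H\}=\min\{a^Tw':\ w'\in L^\perp,\ w'\ge w\}.$$

A minimizer $w'$ is either zero or of the form $\theta w''$ with $0<\theta\le1$ and $w''\in H'$. So $w\in D(H')$. ∎

Let $\Delta=\{\mu\in R^m_+:\ e^T\mu=1\}$. We shall use the following theorem. Case (i) is due to Bárány, Shlosman and Szűcs [1] for primes, and to Özaydin [12] and Volovikov [17] for prime powers. Case (ii) is Tverberg's theorem [16].

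**Theorem 2.2.** *Let $d\ge0$ and $r\ge2$ be integers with $m>(r-1)(d+1)$, and let $\varphi:\Delta\to R^d$ be continuous. Suppose that*

(i) *$r$ is a prime power, or*

(ii) *$\varphi$ maps each face of $\Delta$ onto the convex hull of the images of its vertices.*

*Then there are $\mu^1,\ldots,\mu^r\in\Delta$ with pairwise disjoint supports such that $\varphi(\mu^1)=\cdots=\varphi(\mu^r)$.*

## 3. A vector-optimization problem and its finite duality gap

We recall the economy of [15]. A strategy is a vector $x=(x^1,\ldots,x^m)\in R^n_+$, where $x^i\in R^{n_i}_+$ is the activity of the $i$-th company. The feasible set $X\subset R^n_+$ is compact and convex, has nonempty interior, and satisfies the free disposal condition $X=D(X)$. The dual feasible set is $U=X^\circ$. Given positive vectors $c^i\in R^{n_i}$, put

$$F_i(x)={c^i}^Tx^i,\qquad F_i^*(u)=\min_j\frac{u^i_j}{c^i_j},\qquad i=1,\ldots,m.$$

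The primal problem maximizes $F=(F_1,\ldots,F_m)$ over $X$, and the dual problem maximizes $F^*=(F^*_1,\ldots,F^*_m)$ over $U$. By [15, Theorem 4.1],

$$F(x)^TF^*(u)\le1\qquad\forall x\in X,\ u\in U,\tag{2}$$

and equality in (2) is the duality equation. Set $A=F(X)$ and $B=F^*(U)$.

**Lemma 3.1.** *The set $A$ is compact and convex, has nonempty interior, and satisfies $A=D(A)$. Moreover, $B=A^\circ$ and $A=B^\circ$.*

*Proof.* The map $F:R^n\to R^m$ is linear and onto, and each block of a feasible strategy can be scaled down separately. This gives the first assertion. By (2), $B\subset A^\circ$. If $b\in A^\circ$, then $u=(b_1c^1,\ldots,b_mc^m)$ satisfies $u^Tx=b^TF(x)\le1$ on $X$, and $F^*(u)=b$. So $B=A^\circ$, and $A=B^\circ$ by (1). ∎

Now take nonempty finite sets $X_0\subset X$ and $U_0\subset U$, and let $P=F(X_0)$ and $Q=F^*(U_0)$. They give the estimates

$$D(P)\subset A\subset Q^\circ,\qquad D(Q)\subset B\subset P^\circ.$$

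We define their *gap* by

$$\gamma=\gamma(P,Q)=\sup\{y^Tw:\ y\in Q^\circ,\ w\in P^\circ\}.$$

By (1), $\gamma$ is the least factor such that $Q^\circ\subset\gamma D(P)$. It is also the least factor such that $P^\circ\subset\gamma D(Q)$. Thus it measures the primal and the dual estimates at once, and $\gamma=1$ means that all of them are exact.

The gap is finite if and only if every coordinate is positive in some vector of $P$ and in some vector of $Q$. We assume this from now on, since otherwise the lower bounds are trivial. By homogeneity,

$$y^Tw\ \le\ \gamma\,\Big(\max_{b\in Q}b^Ty\Big)\Big(\max_{a\in P}a^Tw\Big)\qquad\forall y,w\ge0.\tag{3}$$

We call a pair $(P,Q)$ of finite subsets of $R^m_+$ *admissible* if its gap is finite and $a^Tb\le1$ for all $a\in P$, $b\in Q$. The pairs above are admissible by (2). Conversely, every admissible pair comes from an economy: take $n_i=1$, $c^i=1$ and $X=D(P)$.

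The following lemma adapts a factorization of Lozanovskii [11] (cf. also [4]).

**Lemma 3.2.** *Let $(P,Q)$ be admissible with gap $\gamma$, and let $\mu\in\Delta$ be positive. There is a positive $a\in\operatorname{conv}P$ such that $w=(\mu_i/a_i)_i$ belongs to $P^\circ$. Moreover, there is $b\in\operatorname{conv}Q$ such that $\mu\le\gamma\,a*b$.*

*Proof.* The set $\operatorname{conv}P$ contains a positive vector, so $\sum_i\mu_i\log y_i$ attains its maximum over this set at a positive vector $a$. The optimality condition reads $w^T(y-a)\le0$ for all $y\in P$. Since $w^Ta=1$, we have $w\in P^\circ\subset\gamma D(Q)$. So $w\le\gamma b$ for some $b\in\operatorname{conv}Q$. ∎

## 4. Lower bounds and equality conditions

For an admissible pair $(P,Q)$ in $R^m$ we write

$$p=\operatorname{rank}P,\qquad q=\operatorname{rank}Q,\qquad N=p+q-1.$$

Since $p\le|X_0|$ and $q\le|U_0|$, a lower bound on the ranks is also a lower bound on the numbers of strategies. We begin with the basic inequality.

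**Theorem 4.1.** *Every admissible pair satisfies $\gamma\ge m/N$.*

*Proof.* Lemma 3.2 with $\mu=e/m$ gives positive vectors $a^0\in\operatorname{conv}P$ and $w^0\in P^\circ$ such that $a^0*w^0=e/m$. Note that $a^0\in Q^\circ$. Put $\tau(t)=e^Tt/m$, and let $T$ be the set of all $t\in R^m_+$ such that

$$a^T(t*w^0)=\tau(t)\,a^Tw^0\qquad\forall a\in\operatorname{span}P,\tag{4}$$

$$b^T(t*a^0)=(2-\tau(t))\,b^Ta^0\qquad\forall b\in\operatorname{span}Q.\tag{5}$$

Condition (4) is linear in $a$ and holds identically for $a=a^0$, so it amounts to $p-1$ linear equations in $t$. Condition (5) amounts to $q$ linear equations. Taking a nonzero $b\in Q$ in (5) shows that $\tau\le2$ on $T$. Hence $T$ is a polytope, and each of its vertices has at most $N$ nonzero coordinates.

For $t\in T$ we apply (3) to $y=t*a^0$ and $w=t*w^0$. By (4) and (5),

$$\frac1m\sum_{i=1}^mt_i^2=y^Tw\le\gamma\,(2-\tau(t))\,\tau(t)\le\gamma.$$

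If $t$ is a vertex, the Cauchy–Schwarz inequality therefore gives

$$\frac mN\,\tau(t)^2\ \le\ \frac1m\sum_{i=1}^mt_i^2\ \le\ \gamma.\tag{6}$$

Since $e\in T$ and $\tau(e)=1$, some vertex has $\tau(t)\ge1$. The theorem follows from (6). ∎

When $m=N+1$, Theorem 4.1 gives only $\gamma\ge1+1/N$. The next theorem shows that the gap then jumps to at least 2, and that similar jumps occur later.

**Theorem 4.2.** *Let $(P,Q)$ be admissible, and let $r\ge2$ be an integer with $m>(r-1)N$. If $r$ is a prime power, or if $\min\{p,q\}=1$, then $\gamma\ge r$.*

*Proof.* Suppose that $\gamma<r$. For $\mu\in\Delta$ let

$$Z(\mu)=\{(a,b)\in\operatorname{conv}P\times\operatorname{conv}Q:\ r\,a_ib_i>\mu_i,\ \ i=1,\ldots,m\}.$$

Lemma 3.2, applied to $\frac\gamma r\mu+(1-\frac\gamma r)\frac em$, shows that $Z(\mu)$ is nonempty. It is convex, because $\{(s,t)\in R^2_+:\ st>c\}$ is convex for every $c\ge0$. Moreover, a point of $Z(\mu)$ belongs to $Z(\mu')$ for all $\mu'$ near $\mu$. Cover $\Delta$ by finitely many such neighbourhoods, and average the corresponding points with a subordinate partition of unity. This gives a continuous map

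$$\mu\mapsto(a(\mu),b(\mu))\in Z(\mu).$$

Both $a(\mu)$ and $b(\mu)$ are positive. The continuous map

$$\varphi(\mu)=\left(\frac{a(\mu)}{e^Ta(\mu)},\ \frac{b(\mu)}{e^Tb(\mu)}\right)$$

takes its values in an affine space of dimension $(p-1)+(q-1)=N-1$.

Let $r$ be a prime power. By Theorem 2.2(i), there are $\mu^1,\ldots,\mu^r\in\Delta$ with disjoint supports and a common image under $\varphi$. The vectors $a(\mu^l)*b(\mu^l)$ are then positive multiples of one another. Let $a*b$ be the largest of them. Since the supports are disjoint,

$$\sum_{l=1}^r\mu^l_i=\max_l\mu^l_i<r\,a_ib_i,\qquad i=1,\ldots,m.$$

Summing over $i$ gives $r<r\,a^Tb\le r$, a contradiction.

Now let $r$ be arbitrary and, by symmetry, $q=1$. Let $b$ be the largest vector of $Q$. For each $i$ there is $a^i$ with $(a^i,b)\in Z(e^i)$, so we may take $a(\mu)=\sum_i\mu_ia^i$ and $b(\mu)=b$. Then $\varphi$ satisfies condition (ii) of Theorem 2.2, and the same contradiction follows. ∎

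To examine sharpness we split companies into groups. Let $(\bar P,\bar Q)$ be an admissible pair in $R^\ell$. Take a partition of $\{1,\ldots,m\}$ into nonempty groups $C_1,\ldots,C_\ell$, and numbers $\lambda_1,\ldots,\lambda_m>0$. Replace each $\bar a\in\bar P$ and each $\bar b\in\bar Q$ by the vectors $a,b\in R^m$ with

$$a_i=\lambda_i\bar a_j,\qquad b_i=\frac{\bar b_j}{\lambda_i|C_j|}\qquad(i\in C_j).$$

We call the resulting pair $(P,Q)$ a *replica* of $(\bar P,\bar Q)$. This operation preserves the two ranks and the products $a^Tb$.

**Lemma 4.3.** *The gap of a replica is*

$$\gamma(P,Q)=\max\Big\{\sum_{j=1}^\ell|C_j|\,\bar y_j\bar w_j:\ \bar y\in\bar Q^\circ,\ \bar w\in\bar P^\circ\Big\}.$$

*In particular, it equals $k\,\gamma(\bar P,\bar Q)$ if all groups have size $k$.*

*Proof.* For $y,w\in R^m_+$ put

$$\bar y_j=\frac1{|C_j|}\sum_{i\in C_j}\frac{y_i}{\lambda_i},\qquad\bar w_j=\sum_{i\in C_j}\lambda_iw_i.$$

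Then $y\in Q^\circ$ if and only if $\bar y\in\bar Q^\circ$, and $w\in P^\circ$ if and only if $\bar w\in\bar P^\circ$. Also $y^Tw\le\sum_j|C_j|\bar y_j\bar w_j$. For given $\bar y$ and $\bar w$, equality is attained by supporting both $y$ and $w$ on one chosen member of each group. ∎

**Theorem 4.4.** *Let $p,q\ge1$ and $N=p+q-1\le m$. There is an economy with $m$ companies in which $p$ primal efficient and $q$ dual efficient strategies have gap exactly $\lceil m/N\rceil$. Each of these primal strategies satisfies the duality equation with each of these dual strategies.*

*Proof.* In $R^N$ let

$$\bar P=\{e^1,\ldots,e^{p-1},\ e^p+\cdots+e^N\},\qquad\bar Q=\{e^1+\cdots+e^{p-1}+e^j:\ p\le j\le N\}.$$

These sets consist of $p$ and $q$ linearly independent vectors, and $\bar a^T\bar b=1$ for all $\bar a\in\bar P$, $\bar b\in\bar Q$. Their gap is 1, since

$$\bar Q^\circ=\{y\ge0:\ y_1+\cdots+y_{p-1}+\max_{j\ge p}y_j\le1\}=D(\bar P).$$

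Take a replica $(P,Q)$ in $R^m$ whose largest group has size $k=\lceil m/N\rceil$. By Lemma 4.3 its gap is at most $k$. The choice $\bar y=\bar w=e^j$, where $|C_j|=k$, shows that the gap equals $k$.

Let $n_i=1$, $c^i=1$ and $X=D(P)$. Each vector of $P$ satisfies the duality equation with the average of $Q$, which is positive. It therefore maximizes a positive linear function over $X$, and so is efficient. The same argument applies to the vectors of $Q$. ∎

Next we determine all pairs that are extremal for Theorem 4.1. We call a pair $(\bar P,\bar Q)$ of finite subsets of $R^\ell_+$ *flat* if there is a section $H$ such that

$$\operatorname{conv}(\bar P\cup\{0\})=\operatorname{conv}(H\cup\{0\}),\qquad\operatorname{conv}(\bar Q\cup\{0\})=\operatorname{conv}(H'\cup\{0\}).\tag{7}$$

**Theorem 4.5.** *An admissible pair satisfies $\gamma=m/N$ if and only if it is a replica, with groups of equal size, of a flat pair. In particular, equality is possible only when $N$ divides $m$.*

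*Proof.* By Lemma 2.1, a flat pair in $R^\ell$ is admissible, its gap is 1, and its ranks sum to $\ell+1$. A replica with groups of size $k$ therefore has $N=\ell$, $m=kN$ and $\gamma=k$.

Conversely, suppose that $\gamma=m/N$. We keep the notation of the proof of Theorem 4.1. By (6), $\tau\le1$ on $T$. The positive vector $e$ lies in the relative interior of $T$ and $\tau(e)=1$, so $\tau=1$ on all of $T$. Hence equality holds throughout (6) at every vertex. Thus every vertex has exactly $N$ nonzero coordinates, all equal to $\gamma$.

Write the $N$ equations of $T$ as $\sum_it_iv^i=v$, where $v^i,v\in R^N$. Fix a vertex $t$ with support $S$. Then $\{v^i:\ i\in S\}$ is a basis of $R^N$. For $j\notin S$, the points of $T$ supported in $S\cup\{j\}$ form an edge with endpoint $t$. The other endpoint also has $N$ coordinates equal to $\gamma$, so it is $t+\gamma(e^j-e^i)$ for some $i\in S$. Hence $v^j=v^i$.

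Grouping equal columns, we obtain a partition $C_1,\ldots,C_N$ such that

$$T=\Big\{t\ge0:\ \sum_{i\in C_j}t_i=\gamma,\ \ j=1,\ldots,N\Big\}.$$

Since $e\in T$, all groups have size $\gamma$. The left-hand sides of (4) and (5) are constant on $T$. So for $a\in P$ and $b\in Q$ the numbers $a_i/a^0_i$ and $b_ia^0_i$ depend only on the group of $i$. This means that $(P,Q)$ is a replica, with $\lambda_i=a^0_i$, of an admissible pair $(\bar P,\bar Q)$ in $R^N$ with ranks $p$ and $q$. By Lemma 4.3, this pair has gap 1.

It remains to show that $(\bar P,\bar Q)$ is flat. Lemma 3.2 gives positive vectors $a\in\operatorname{conv}\bar P$ and $b\in\operatorname{conv}\bar Q$ with $a^Tb=1$. Let $L=\bar Q^\perp$ and $M=\bar P^\perp$, so that $\dim L=p-1$ and $\dim M=q-1$. For small $\xi\in L$ and $\eta\in M$ we have $a+\xi\in\bar Q^\circ$ and $b\pm\eta\in\bar P^\circ$. Hence

$$1\ \ge\ (a+\xi)^T(b\pm\eta)=1\pm\xi^T\eta.$$

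So $L\perp M$, that is, $L\subset\operatorname{span}\bar P$ and $M\subset\operatorname{span}\bar Q$. Since $a\notin L$ and $b\notin M$, counting dimensions gives

$$\operatorname{span}\bar P=Ra\oplus L,\qquad\operatorname{span}\bar Q=Rb\oplus M.$$

Let $H=(a+L)\cap R^N_+$. It is bounded because $b^Ty=1$ on it, and $H'=(b+M)\cap R^N_+$.

Every nonzero $y\in\bar P$ satisfies $0<b^Ty\le1$ and $y/(b^Ty)\in H$. In the other direction, every $y\in H$ lies in $\bar Q^\circ=D(\bar P)$, so $y\le y'$ for some $y'\in\operatorname{conv}\bar P$. Since $b>0$ and $b^Ty'\le1=b^Ty$, we have $y=y'$. This proves the first equality in (7), and the second follows by symmetry. ∎

We close with three consequences. The first says that the primal and the dual problem cannot both have small approximation sets. For $\alpha\ge1$, a finite set $X_0\subset X$ is an *$\alpha$-convex approximation set* if $A\subset\alpha D(F(X_0))$ (cf. [5, 10]). Equivalently, for every nonnegative weight vector, $X_0$ contains a solution of the weighted-sum problem that is optimal up to the factor $\alpha$. The same definition applies to the dual problem.

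**Corollary 4.6.** *Let $X_0$ be an $\alpha$-convex approximation set of the primal problem and $U_0$ a $\beta$-convex approximation set of the dual problem. Then*

$$|X_0|+|U_0|\ \ge\ \frac m{\alpha\beta}+1.$$

*Put $k=\lfloor\alpha\beta\rfloor$. If $\alpha\beta$ is an integer or $k+1$ is a prime power, and in particular if $\alpha\beta\le5$, then the minimum of $|X_0|+|U_0|$ over all economies with $m$ companies is exactly $\lceil m/k\rceil+1$.*

*Proof.* From $B\subset\beta D(Q)$ we get $Q^\circ\subset\beta A\subset\alpha\beta D(P)$. So $\gamma\le\alpha\beta$, and the lower bounds follow from Theorem 4.1 and from Theorem 4.2 with $r=k+1$.

For attainment, take the pair $(P,Q)$ of Theorem 4.4 with any $p,q\ge1$ such that $p+q-1=\lceil m/k\rceil$. Its gap is at most $k$. Let $n_i=1$, $c^i=1$ and $X=Q^\circ\cap\alpha D(P)$. Then $P\subset X\subset\alpha D(P)$ and $Q\subset X^\circ$. Also $Q^\circ\subset\beta X$, so $X^\circ\subset\beta D(Q)$. ∎

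The second consequence concerns exact descriptions. A point of $A$ or $B$ is called efficient if it is maximal in that set.

**Corollary 4.7.** *The number of efficient extreme points of $A$ plus that of $B$ is at least $m+1$. Equality holds if and only if, after reordering the companies and rescaling their productions,*

$$A=\{(y,z)\in R^{p-1}_+\times R^q_+:\ Cy+z\le e\},\tag{8}$$

*where $p,q\ge1$, $p+q=m+1$, and the matrix $C$ has entries in $[0,1]$ and a row of ones. (For $p=1$ the set (8) is the unit cube.)*

*Proof.* Let $P$ and $Q$ be the two sets of efficient extreme points. We may assume that they are finite. Every positive linear function attains its maximum over $A$ on $P$, and by continuity so does every nonnegative one. Hence $A=D(P)$, and likewise $B=D(Q)$. So $\gamma=1$, and Theorem 4.1 gives $|P|+|Q|\ge p+q\ge m+1$.

Suppose that equality holds. By Theorem 4.5 the pair is flat. Since $|P|=p$ and $|Q|=q$, the sections $H$ and $H'$ are simplices with vertex sets $P$ and $Q$. Rescale so that $\max_{a\in P}a_i=1$ for all $i$. Then also $\max_{b\in Q}b_i=1$ for all $i$.

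Each facet of $H$ lies in a coordinate hyperplane. So there is a set $I$ of $p$ coordinates on which the vectors of $P$ form an identity matrix; for $p=1$ any coordinate will do. Choose a set $J$ of $q$ coordinates for $Q$ in the same way. If $I\cap J$ contained two indices $i\ne j$, then $e^i+e^j\in P^\circ\cap Q^\circ$, which would give $\gamma\ge2$. Therefore $I\cap J$ consists of one index $i$, and $I\cup J=\{1,\ldots,m\}$.

The vector $b\in Q$ with $b_i=1$ vanishes outside $I$. Since $a^Tb=1$ for all $a\in P$, it equals 1 on $I$. So $A=Q^\circ$ has the form (8), with $z$ indexed by $J$.

Conversely, the efficient points of (8) lie in the simplex $\{(y,e-Cy):\ y\ge0,\ e^Ty\le1\}\subset A$, which has $p$ vertices. The efficient points of $A^\circ$ lie in the convex hull of the $q$ constraint vectors in (8). Hence there are at most $p+q=m+1$ efficient extreme points in total. ∎

The last consequence is purely geometric.

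**Corollary 4.8.** *Let $K\subset R^d$, $d\ge1$, be a polytope with $0$ in its interior, and let $-K\subset\sigma K$ with $\sigma\ge1$. If $K$ is an affine image of a polytope with $m$ facets, then $m\ge d+d/\sigma$. If $\sigma<2$, then $m\ge2d$.*

*Proof.* Let $K=\pi(G)$, where $\pi$ is affine and $G$ has $m$ facets. Using the slacks of the facet inequalities as coordinates, we may assume that $G=(a+L)\cap R^m_+$ is a section. The relative interior of $G$ is mapped onto the interior of $K$, so we may also assume that $\pi(a)=0$.

Then $H=\{y\in G:\ \pi(y)=0\}$ is a section of dimension $\dim L-d$. Let $P$ and $Q$ be the vertex sets of $H$ and $G'$. By Lemma 2.1 and (1), this pair is admissible, $Q^\circ=D(G)$, and

$$N=(\dim L-d+1)+(m-\dim L)-1=m-d.$$

For $y\in G$ choose $y'\in G$ with $\pi(y')=-\pi(y)/\sigma$. Then $(y+\sigma y')/(1+\sigma)\in H$, so $y\in(1+\sigma)D(P)$. Hence $\gamma\le1+\sigma$.

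Theorem 4.1 now gives $m\le(1+\sigma)(m-d)$, which is the first assertion. If $\sigma<2$, then Theorem 4.2 with $r=3$ gives $m\le2(m-d)$. ∎

If $\sigma$ is an integer dividing $d$, the first bound is attained by a product of $\sigma$-dimensional simplices, each centred at its centroid. The second bound is attained by the cube.

## 5. Conclusions

Convex approximation sets are studied in [5, 10], and inner and outer estimates are treated as certificates in [18]. The size estimates of [2, 3, 5, 10] are upper bounds, and their sharpness is a question about the hardest instance. The bounds proved here hold in every instance, so their sharpness is a question about the easiest one.

The classical inequality of this kind is that of Figiel, Lindenstrauss and Milman [6], which relates the numbers of all vertices and all facets of a centrally symmetric polytope. It does not control the efficient vertices, since symmetrizing $A$ can turn one of them into $2^m$ vertices. The only other general bound on the gap known to us is the count mentioned in the introduction. By (3), each company $i$ has a pair $(a,b)\in P\times Q$ with $a_ib_i\ge1/\gamma$, and one pair serves at most $\gamma$ companies. This gives $|P|+|Q|\ge2\sqrt{m/\gamma}$, whereas Theorem 4.1 gives $m/\gamma+1$.

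Two earlier results are close to ours. Gluskin, Litvak and Tomczak-Jaegermann [9] showed that a polytope with few vertices is far from being symmetric. In the terms of Corollary 4.8 this is the case where $G$ is a simplex, that is, $q=1$. Rauh [13] proved that the maximal information divergence from a $k$-dimensional exponential family on $m$ points is at least $\log(m/(k+1))$. He identified partition models as the equality cases and conjectured the rounded bound. The use of a sparse vertex in Theorem 4.1, and the appearance of equal groups in Theorem 4.5, parallel his work. Here the two ranks enter together, through the duality equation.

The gap itself also has a precedent. When $P$ and $Q$ are the incidence vectors of the maximal stable sets and the maximal cliques of a graph, $\gamma$ is the imperfection ratio of Gerke and McDiarmid [8]. Theorem 4.2 thus shows that, for a graph with $m$ vertices and imperfection ratio less than 2, the ranks of these two incidence matrices sum to at least $m+1$.

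One case is not settled. For $N\le m$, the least possible gap lies between $m/N$ and $\lceil m/N\rceil$. We have proved that it equals $\lceil m/N\rceil$ when $N$ divides $m$, when $\lceil m/N\rceil$ is a prime power, and when $\min\{p,q\}=1$. We have not proved this in the remaining cases, the first of which has $\lceil m/N\rceil=6$.
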